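# Near-Optimal Hardness of Agnostically Learning Gaussian Halfspaces at Constant Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Gaussian distribution, halfspaces can be agnostically learned to error $\mathrm{OPT}+\epsilon$ in time $n^{O(1/\epsilon^2)}$. The known lower bounds from Learning with Errors (LWE) require $\epsilon$ to vanish with $n$. For constant $\epsilon$, the best known reduction gives only $n^{\Omega(\log(1/\epsilon))}$. We prove a lower bound of $n^{\Omega(1/(\epsilon^2\log(1/\epsilon)))}$ for every sufficiently small constant $\epsilon$, which determines the exponent up to a logarithmic factor. The bound holds under any one of three average-case assumptions: hardness of planted $k$-SUM and LWE; hardness of a planted subgraph problem and noisy 3XOR; or optimality of the known time-density trade-off for noisy 3XOR alone. We obtain a similar exponential improvement for ReLU regression.

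## 1 Introduction

A halfspace, or Linear Threshold Function (LTF), labels a point $\mathbf x\in\mathbb R^n$ by $\mathrm{sign}(\langle\mathbf w,\mathbf x\rangle-t)$. An agnostic learner must compete with the best halfspace on arbitrarily labeled data. When the examples are Gaussian, this takes polynomial time for every fixed accuracy. The subject of this paper is the degree of that polynomial.

**Problem 1.1 (Agnostically Learning Gaussian Halfspaces).** Let $D$ be a distribution on $\mathbb R^n\times\{\pm1\}$ with $\mathbf x$-marginal $\mathcal N(\mathbf 0,\mathbf I)$, and let $\mathrm{OPT}$ be the least 0-1 error of a halfspace on $D$. From i.i.d. samples, find with probability $2/3$ a hypothesis whose 0-1 error is at most $\mathrm{OPT}+\epsilon$.

**Prior Work on Problem 1.1.** Polynomial regression runs in time $n^{O(1/\epsilon^2)}$ [KKMS08, DKN10], and this is optimal among Statistical Query algorithms [DKPZ21]. For unrestricted algorithms there are two kinds of lower bound.

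The first kind comes from lattices. Under sub-exponential LWE, Diakonikolas, Kane and Ren [DKR23] proved a bound of $n^{\Omega(1/(\epsilon\sqrt{\log n})^\alpha)}$ for every $\alpha<2$, provided that $\epsilon\le\log^{-1/2-c}n$ and $\epsilon$ is not too small. Tiegel [Tie23] treated inverse-polynomial $\epsilon$, and Huang and Juba [HJ26] extended [DKR23] to homogeneous halfspaces. The bound of [DKR23] never exceeds $2^{O(1/\epsilon^2)}$. It is therefore consistent with a learner running in time $2^{O(1/\epsilon^2)}\mathrm{poly}(n)$, and it says nothing about constant $\epsilon$.

The second kind, due to Klivans and Kothari [KK14], comes from sparse noisy parity. It does apply to constant $\epsilon$, but it gives only $n^{\Omega(\log(1/\epsilon))}$. As noted in [DKR23], that analysis is tight for the instances it produces. At constant accuracy, the known upper and lower bounds on the exponent are thus exponentially far apart.

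> *Can a reduction show that the exponent is nearly $1/\epsilon^2$ when $\epsilon$ is a constant?*

We show that it can. We also consider the real-valued companion problem. Write $\mathrm{ReLU}(u)=\max\{0,u\}$.

**Problem 1.2 (Gaussian ReLU Regression).** Let $D$ have $\mathbf x$-marginal $\mathcal N(\mathbf 0,\mathbf I)$ and labels in $[-1,1]$. Let $\mathrm{OPT}$ be the least mean squared error of a function $\mathrm{ReLU}(\langle\mathbf w,\mathbf x\rangle-t)$ with $\|\mathbf w\|_2\le1$. From i.i.d. samples, find with probability $2/3$ a hypothesis whose mean squared error is at most $\mathrm{OPT}+\epsilon$.

**Prior Work on Problem 1.2.** Time $n^{\mathrm{poly}(1/\epsilon)}$ suffices. The lower bound of [DKR23] requires $\epsilon\le\log^{-2-c}n$. For constant $\epsilon$, the best known reduction gives $n^{\Omega(\log(1/\epsilon))}$ [GKK19].

### 1.1 Our Results

Each of the following assumptions suffices on its own. They are stated formally in Section 2.

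- **A.** Finding $k$ planted vectors that sum to zero, among $n$ random vectors, takes time $n^{\Omega(k)}$, and LWE is hard.
- **B.** Detecting a planted $k$-edge configuration in a sparse random hypergraph takes time $n^{\Omega(k)}$, and noisy 3XOR with $\Theta(\ell)$ variables and $\ell^{1.4}$ equations is hard for polynomial time.
- **C.** Noisy 3XOR with $\Theta(\ell)$ variables and $\ell^{3/2}/\sqrt r$ equations takes time $\ell^{\Omega(r)}$, as it does for the known algorithms.

**Theorem 1.3 (Halfspaces).** *Under any one of Assumptions A, B and C, there is $c>0$ such that, for every sufficiently small constant $\epsilon>0$, no algorithm solves Problem 1.1 in time $O\big(n^{c/(\epsilon^2\log(1/\epsilon))}\big)$.*

**Theorem 1.4 (ReLU Regression).** *Under any one of Assumptions A, B and C, there is $c>0$ such that, for every sufficiently small constant $\epsilon>0$, no algorithm solves Problem 1.2 in time $O\big(n^{c/(\sqrt\epsilon\log(1/\epsilon))}\big)$.*

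Both theorems apply to improper learners, and the constant hidden in the $O(\cdot)$ may depend arbitrarily on $\epsilon$. To our knowledge, they are the first reductions that give an exponent polynomial in $1/\epsilon$ at constant $\epsilon$. Assumptions B and C involve only hypergraphs and equations over $\mathbb F_2$, with no lattice problem.

Two limitations should be noted. A factor $\log(1/\epsilon)$ still separates Theorem 1.3 from the upper bound; see Remark 3.4. Also, our assumptions are not known to follow from LWE alone or from sparse noisy parity. Like the assumption of [KK14], each of them includes a fine-grained, fixed-polynomial lower bound.

### 1.2 Techniques

We pass through an intermediate problem. One sees points of the torus $(\mathbb R/\mathbb Z)^n$ that look uniform, except that a signed sum of $k$ unknown coordinates is usually close to zero. We show that detecting such a relation takes time $n^{\Omega(k)}$, however many samples are available.

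**From relations to learning.** As in [BRST21, GVV22, DKR23], we lift torus points to Gaussian points. In [DKR23] the lift must succeed in all $n$ coordinates at once, which costs a factor $\sqrt{\log n}$. We lift each coordinate separately, as [KK14] do for bits, and we let the lift fail on about a $1/k$ fraction of them. The marginal is exactly Gaussian, the relation usually survives, and the cost is $\sqrt{\log k}$. Vardi [Var26] makes a similar saving when rounding table entries in his lower bound for juntas.

**Constant-size relations.** The usual source of a sparse relation is an LWE secret encoded in $k$ positions [GVV22, Var26]. An LWE secret has more bits than the logarithm of the time needed to find it, so these reductions need $k$ to grow with $n$. We instead follow the encryption template of Applebaum, Barak and Wigderson [ABW10], which Agrawal et al. [ASSVV24] applied to planted $k$-SUM problems. A public matrix has a hidden dependency among a few rows, and each sample is a noisy linear combination of its columns. This yields the result under Assumption A.

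**Starting from equations modulo 2.** A parity of $k$ bits, lifted coordinatewise, has exponentially small correlation with halfspaces. This is the source of the logarithm in [KK14]. We avoid it with a dependency that holds *over the integers*: two sets of equations that use the same variables. We then stack $O(\log k)$ independent XOR instances as the binary digits of one torus point. The hybrid argument over digits follows the lifting of noisy parities to $\mathbb Z_{2^d}$ by Liu, Wang, Yang and Yu [LWYY24].

That hybrid argument gives only an inverse-polynomial advantage, and it leaks part of the secret. Under Assumption C we cannot afford polynomially many extra equations to repair either defect. We repair both by lowering the noise rate, using a martingale argument in the spirit of computational XOR lemmas [MT09]. Finally, a second-moment calculation, similar to those for even covers in [FKO06, ABW10], shows that at the density of Assumption C the dependency is statistically hidden.

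## 2 Preliminaries

**Notation.** We write $\mathbb T=\mathbb R/\mathbb Z$, and $\mathbf e_i$ for the $i$-th unit vector. The advantage of a test is its acceptance probability under the alternative hypothesis minus that under the null hypothesis. Algorithms may use real arithmetic and sample from explicit one-dimensional distributions. The running time of a learner also bounds its sample size and the time to evaluate its hypothesis. In a bound $T^{O(1)}$, the exponent is an absolute constant. All hardness assumptions refer to all sufficiently large input sizes.

**Planted $k$-SUM and LWE.** Let $\ell=\ell(n)$, $q=\ell^3$ and $\sigma=\ell^{-2}$.

In *LWE* [Reg09], one receives a uniform $\mathbf A\in\mathbb Z_q^{n\times\ell}$ and a vector $\mathbf b\in\mathbb T^n$. Under the null hypothesis, $\mathbf b$ is uniform. Under the alternative, $\mathbf b=\mathbf A\mathbf s/q+\mathbf z$, with $\mathbf s\in\mathbb Z_q^\ell$ uniform and $\mathbf z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$.

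In *planted $k$-SUM*, $S\subseteq[n]$ is a uniform $k$-set, and $\mathbf M\in\mathbb Z_q^{n\times\ell}$ is uniform subject to its rows in $S$ summing to zero. The task is to find $S$ from $\mathbf M$.

**Assumption A.** There are $c>0$ and an efficiently computable $\ell(n)\in[\log^2n,\,n^{0.1}]$ such that:

1. Every $\mathrm{poly}(n)$-time algorithm has advantage $n^{-\omega(1)}$ for LWE.
2. For every large constant $k$, every $n^{ck}$-time algorithm solves planted $k$-SUM with probability less than $1/2$.

For $\ell=n^{\Omega(1)}$, part 1 is the ordinary polynomial hardness of LWE. For every allowed $\ell$, it follows from the assumption of [DKR23] by the standard conversion to continuous noise. Planted $k$-SUM with long vectors is studied in [ASSVV24], and the known algorithms take time $n^{\Theta(k)}$.

**Noisy 3XOR.** There are $3\ell$ variables, split into three parts of size $\ell$. A *random hypergraph* $G$ is a list of $n$ independent triples, each containing one uniform variable from each part. Its incidence matrix is $\mathbf M_G\in\{0,1\}^{n\times3\ell}$.

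In *noisy 3XOR*, one receives $G$ and $\mathbf b\in\mathbb F_2^n$. Under the null hypothesis, $\mathbf b$ is uniform. Under the alternative, $\mathbf b=\mathbf M_G\mathbf s+\mathbf z$, with $\mathbf s$ uniform and $\mathbf z\sim\mathrm{Ber}(\eta)^n$. We fix $\eta=1/\ln^2n$.

A non-partite instance with $5n$ equations contains $n$ tripartite ones with high probability. Hardness of the usual version therefore implies hardness of this one.

**Definition 2.1 (Trade).** A pair $(S^+,S^-)$ of disjoint $k$-subsets of $[n]$ is a *trade of order $k$* in $G$ if:

- the triples in $S^+$ are pairwise disjoint, and so are those in $S^-$;
- the two families cover the same $3k$ variables;
- the bipartite graph joining intersecting triples is connected.

For a trade, $\mathbf v=\mathbf 1_{S^+}-\mathbf 1_{S^-}$ satisfies $\mathbf v^\top\mathbf M_G=\mathbf 0$ over $\mathbb Z$. A *planted hypergraph* is obtained by choosing $(S^+,S^-)$ uniformly and conditioning a random hypergraph on this pair being a trade. *Trade detection* is the problem of distinguishing planted from random hypergraphs.

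**Assumption B.** For $n=\lfloor\ell^{1.4}\rfloor$ and some $c>0$:

1. Every polynomial-time algorithm has advantage less than $1/100$ for noisy 3XOR.
2. For every large constant $k$, every $n^{ck}$-time algorithm has advantage less than $1/2$ for trade detection of order $k$.

Part 1 uses the density of [ABW10], with much more noise than they use. Part 2 is a fine-grained analogue of their planted unbalanced-expansion assumption.

**Assumption C.** There is $c>0$ such that, for every large constant $r$ and $n=\lfloor\ell^{3/2}/\sqrt r\rfloor$, every $n^{cr}$-time algorithm has advantage less than $1/100$ for noisy 3XOR.

This says that the Kikuchi trade-off [WEM19] is optimal up to a constant factor in the exponent. That trade-off is now achieved without logarithmic losses and is matched by low-degree lower bounds [SH26].

**Definition 2.2 (Hidden Relation).** A distribution $P$ on $\mathbb T^n$ has a *hidden $k$-relation* if there are a vector $\mathbf v\in\{0,\pm1\}^n$ with at most $k$ nonzero entries and an index $i$ with $v_i=1$ such that, for $\mathbf a\sim P$:

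1. $(a_j)_{j\ne i}$ is uniform on $\mathbb T^{n-1}$;
2. $\mathbf E\cos(2\pi\langle\mathbf v,\mathbf a\rangle)\ge0.9$.

An algorithm solves $\mathrm{HR}(n,k)$ if, from i.i.d. samples, it accepts every such $P$ and rejects the uniform distribution, each with probability at least $2/3$.

The following proposition is proved in Sections 5 and 6.

**Proposition 2.3.** *Under any one of Assumptions A, B and C, there is $c>0$ such that, for every large constant $k$, no algorithm solves $\mathrm{HR}(n,k)$ in time $n^{ck}$.*

## 3 Hardness of Agnostically Learning Gaussian LTFs

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge3$ and $\epsilon\le c_0/\sqrt{k\ln k}$. If Problem 1.1 can be solved in time $T\ge n+1/\epsilon$, then $\mathrm{HR}(n,k)$ can be solved in time $T^{O(1)}$.*

We first construct the lift of a single coordinate. Put $\lambda=\sqrt{\ln k}$ and $\delta=1/(100k)$.

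**Lemma 3.2.** *There is a randomized map $\Gamma:\mathbb T\to\mathbb R$ that sends the uniform distribution to $\mathcal N(0,1)$ and satisfies $\Pr[\lambda\Gamma(a)\equiv a \pmod 1]\ge1-\delta$ for every $a$.*

*Proof.* Let $g\sim\mathcal N(0,1)$. The density of $\lambda g\bmod1$ is
$$\vartheta(a)=1+2\sum_{j\ge1}k^{-2\pi^2j^2}\cos(2\pi ja)\ \ge\ 1-\delta .$$
Given $a$, set $a'=a$ with probability $1-\delta$. Otherwise draw $a'$ from the density $(\vartheta-1+\delta)/\delta$. Output a sample of $g$ conditioned on $\lambda g\equiv a'$. If $a$ is uniform, then $a'$ has density $\vartheta$, so the output is standard Gaussian. ∎

For $i\in[n]$, turn a point $\mathbf a\in\mathbb T^n$ into a labeled example as follows.

1. Draw a uniform $\theta\in\mathbb T$.
2. Obtain $\mathbf x$ by applying $\Gamma$ independently to each coordinate of $\mathbf a+\theta\mathbf e_i$.
3. Using fresh randomness, draw $y\in\{\pm1\}$ with mean $\cos(2\pi\theta)$.

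Let $D_i$ be the law of $(\mathbf x,y)$ when $\mathbf a\sim P$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$.

**Lemma 3.3.** *If $P$ is uniform, then under every $D_i$ the point $\mathbf x$ is standard Gaussian and $y$ is an independent fair sign.*

*If $P$ has a hidden $k$-relation $(\mathbf v,i)$, then $\mathbf x$ is standard Gaussian under $D_i$, and*
$$\mathbf E[y\,\psi(u)]\ge0.4,$$
*where $u=\langle\mathbf v,\mathbf x\rangle/\|\mathbf v\|_2$, $\ \psi(u)=\chi(u)\cos(2\pi\gamma u)$ and $\gamma=\lambda\|\mathbf v\|_2\in[1,\sqrt{k\ln k}]$.*

*Proof.* If $P$ is uniform, then $\mathbf a+\theta\mathbf e_i$ is uniform and independent of $\theta$. This gives the first claim.

In the second case, $\mathbf a+\theta\mathbf e_i$ is uniform by part 1 of Definition 2.2. Hence $\mathbf x$ and $u$ are standard Gaussian. Let $\xi=\langle\mathbf v,\mathbf a\rangle$, which is independent of $\theta$. A union bound over the support of $\mathbf v$ shows that $\gamma u\equiv\theta+\xi$ with probability at least $0.99$. Therefore
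$$\mathbf E[y\cos(2\pi\gamma u)]\ \ge\ \mathbf E[\cos(2\pi\theta)\cos(2\pi(\theta+\xi))]-0.02\ =\ \tfrac12\mathbf E\cos(2\pi\xi)-0.02\ \ge\ 0.43 .$$
Inserting $\chi$ costs at most $\Pr[|u|>3]<0.003$. ∎

*Proof of Theorem 3.1.* Suppose that $P$ has a hidden relation $(\mathbf v,i)$. Since $\psi$ has compact support,
$$\psi(u)=\tfrac12\int\psi'(t)\,\mathrm{sign}(u-t)\,dt,\qquad\int|\psi'|=O(\gamma).$$
By Lemma 3.3, some $t$ satisfies $|\mathbf E[y\,\mathrm{sign}(u-t)]|=\Omega(1/\gamma)$. This halfspace or its negation shows that $\mathrm{OPT}\le1/2-4\epsilon$ on $D_i$, if $c_0$ is small enough. If instead $P$ is uniform, every hypothesis has error $1/2$ on every $D_i$.

For each $i\in[n]$, run the learner twice on fresh samples from $D_i$, cutting off every computation after $T$ steps. Estimate the error of each hypothesis to within $\epsilon$, using $O(\epsilon^{-2}\log n)$ further samples. Accept if some estimate is at most $1/2-3\epsilon/2$.

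With probability $0.99$ all the estimates are accurate. In that event we reject the uniform distribution. For a hidden relation, with probability $8/9$ one of the two runs for the correct $i$ returns a hypothesis with error at most $1/2-3\epsilon$, and then we accept. ∎

*Proof of Theorem 1.3.* Let $k$ be the largest integer with $\epsilon\le c_0/\sqrt{k\ln k}$. Then $k=\Theta(1/(\epsilon^2\log(1/\epsilon)))$. Combine Theorem 3.1 with Proposition 2.3. ∎

**Remark 3.4.** A better one-dimensional lift cannot reduce the order of $\lambda$. Take any coupling of a uniform $a$ with a Gaussian $x$, and write $\mathbf Ee^{2\pi \mathrm i(\lambda x-a)}=\rho e^{\mathrm i\phi}$ with $\rho\ge0$. The variables $e^{2\pi \mathrm i\lambda x}$ and $e^{\mathrm i\phi}e^{2\pi \mathrm ia}$ are at $L_2$-distance $\sqrt{2-2\rho}$, and their means differ by $e^{-2\pi^2\lambda^2}$. So retaining a signal $\rho^k\ge1/\mathrm{poly}(k)$ forces $\lambda^2=\Omega(\log k)$.

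## 4 Hardness of ReLU Regression with Gaussian Marginals

The same examples work for regression.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge3$ and $\epsilon\le c_0/(k\ln k)^2$. If Problem 1.2 can be solved in time $T\ge n+1/\epsilon$, then $\mathrm{HR}(n,k)$ can be solved in time $T^{O(1)}$.*

*Proof.* We have $\psi(u)=\int\psi''(t)\,\mathrm{ReLU}(u-t)\,dt$ and $\int|\psi''|=O(\gamma^2)$. Suppose that $P$ has a hidden relation. By Lemma 3.3, there is $t\in[-4,4]$ such that $f=\mathrm{ReLU}(u-t)$ satisfies $|\mathbf E[yf]|=\Omega(\gamma^{-2})$.

Replace $y$ by $-y$ if necessary, so that $\tau=\mathbf E[yf]>0$. Since $\mathbf Ef^2\le17$, the function $(\tau/17)f$ is a ReLU with weight norm at most $1$. Its error is
$$\mathbf E\big[(y-\tau f/17)^2\big]\le1-\tau^2/17\le1-4\epsilon .$$
If $P$ is uniform, every hypothesis has squared error at least $1$.

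Now use the test from Theorem 3.1 with baseline $1$ in place of $1/2$, trying both $y$ and $-y$ as labels. Before estimating errors, clip each hypothesis to $[-1,1]$, which cannot increase its error. ∎

Theorem 1.4 follows from Proposition 2.3 by taking the largest admissible $k$, which is $\Theta(1/(\sqrt\epsilon\log(1/\epsilon)))$.

## 5 Hardness of Hidden Relations from $k$-SUM and LWE

In this section and the next, $\mathcal D$ denotes a solver for the hidden relation problem whose error has been reduced to $n^{-3}$ by majority vote. If the original solver takes time $T$, then $\mathcal D$ uses $m=O(T\log n)$ samples.

**Theorem 5.1.** *Let $3\le k\le\ell$, and suppose that $\mathrm{HR}(n,k)$ can be solved in time $T\ge n$. Then, in time $T^{O(1)}$, one can either solve planted $k$-SUM with probability $1-o(1)$ or obtain advantage $T^{-O(1)}$ for LWE.*

*Proof.* For $\mathbf M\in\mathbb Z_q^{n\times\ell}$, let $X_{\mathbf M}$ be the law of $\mathbf M\mathbf s/q+\mathbf z\bmod1$, where $\mathbf s$ is uniform and $\mathbf z\sim\mathcal N(\mathbf 0,k\sigma^2\mathbf I)$. We test $\mathbf M$ by running $\mathcal D$ on $m$ samples from $X_{\mathbf M}$. To analyze the test, we embed an LWE instance $(\mathbf A,\mathbf b)$ in two ways.

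*Uniform $\mathbf M$.* Set $\mathbf M=\mathbf A$ and add $\mathcal N(\mathbf 0,(k-1)\sigma^2\mathbf I)$ to $\mathbf b$. This gives a sample from $X_{\mathbf M}$ under the alternative hypothesis, and a uniform point under the null hypothesis.

*Planted $\mathbf M$.* Choose a uniform $k$-set $S$ and an index $i\in S$. Let $\mathbf L\in\mathbb Z^{n\times n}$ replace coordinate $i$ by minus the sum of the other coordinates in $S$, leaving the rest unchanged. Then $\mathbf M=\mathbf L\mathbf A$ is a planted instance. Moreover, $\mathbf 1_S^\top\mathbf L=\mathbf 0$ and $\mathbf L\mathbf L^\top\preceq k\mathbf I$. Put
$$\mathbf a=\mathbf L\mathbf b+\mathbf z',\qquad\mathbf z'\sim\mathcal N\big(\mathbf 0,\sigma^2(k\mathbf I-\mathbf L\mathbf L^\top)\big).$$
Under the alternative hypothesis, $\mathbf a\sim X_{\mathbf M}$. Under the null hypothesis, $\mathbf a$ has a law $P_{S,i}$ that does not depend on $\mathbf A$. Its coordinates other than $i$ are uniform, and $\langle\mathbf 1_S,\mathbf a\rangle$ is distributed as $\mathcal N(0,k^2\sigma^2)$ modulo $1$. Since $k\sigma\le1/\ell=o(1)$, the law $P_{S,i}$ has a hidden $k$-relation.

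In both cases the reduction can sample both laws by itself. A hybrid argument over the $m$ samples therefore gives two possibilities. Either LWE can be distinguished with advantage $n^{-3}/m$, or our test errs with probability at most $2n^{-3}$ on uniform matrices and on planted matrices.

In the second case we can find $S$. For each $j$, replace row $j$ by a fresh uniform vector and apply the test. If $j\in S$, the new matrix is uniform. If $j\notin S$, its conditional law given $S$ is unchanged. So the set of $j$ on which the test rejects equals $S$, except with probability $4n^{-2}$. ∎

This proves Proposition 2.3 under Assumption A.

## 6 Hardness of Hidden Relations from Noisy 3XOR

Throughout this section and the appendix, $k$ is a constant, $\ell\to\infty$ and $\ell^{1.2}\le n\le\ell^{1.5}$.

**Theorem 6.1.** *Suppose that $\mathrm{HR}(n,2k)$ can be solved in time $T\ge n$, where $T$ is polynomial in $n$. Then there are two algorithms, each running in time $T^{O(1)}$, such that for every large $\ell$ at least one of the following holds:*

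1. *The first has advantage at least $1/2$ for trade detection of order $k$.*
2. *The second has advantage at least $1/100$ for noisy 3XOR.*

Put $J=\lceil\ln^{3/2}n\rceil$. We write $\bar{\mathbf z}\in\{0,1\}^n$ for the XOR of $J$ independent copies of $\mathrm{Ber}(\eta)^n$. Its entries are independent, and each has mean at most $J\eta=o(1)$.

The proof uses a lemma, proved in Appendix A, which turns a weak test that needs a hint into a strong test that does not. Let $V$ be a uniformly random list of $k$ distinct variables from each part, with the parts listed in order. Let $\omega$ consist of $V$ and further data that can be sampled efficiently given $V$. We take $\omega$ to be independent of the random hypergraph $G$. For a randomized test $f$ and fixed $(G,\omega)$, define
$$\Delta(G,\omega)=\Pr[f(G,\omega,\mathbf M_G\mathbf s+\bar{\mathbf z},\mathbf s_V)=1]-\Pr[f(G,\omega,\mathbf b,\mathbf s_V)=1],$$
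where $\mathbf s$ and $\mathbf b$ are uniform and arithmetic is over $\mathbb F_2$.

**Lemma 6.2.** *Let $f$ run in time $T'\ge n$, and let $\alpha$ be inverse polynomial in $n$. There is an algorithm running in time $(T'/\alpha)^{O(1)}$ that has advantage at least $1/100$ for noisy 3XOR whenever $\ell$ is large and $\Pr_{G,\omega}[|\Delta(G,\omega)|\ge\alpha]\ge1/10$.*

*Proof of Theorem 6.1.* Let $d=\lceil\log_2(100k)\rceil$. For a hypergraph $H$, let $X_H$ be the law of
$$\mathbf a=\sum_{j=1}^d2^{-j}\big(\mathbf M_H\mathbf s_j+\bar{\mathbf z}_j\big)+2^{-d}\mathbf u\pmod1 .$$
Here the $\mathbf s_j\in\{0,1\}^{3\ell}$ and $\mathbf u\in[0,1)^n$ are uniform, and all the random vectors are independent. Each bracket, which we call a *layer*, is computed over the integers.

The first algorithm, given $H$, runs $\mathcal D$ on $m$ samples from $X_H$. Let $p(H)$ be its acceptance probability. If its advantage is less than $1/2$, then
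$$\mathbf E_{\text{random }H}\,p(H)\ge1/4\qquad\text{or}\qquad\mathbf E_{\text{planted }H}\,p(H)\le3/4.\tag{1}$$
We construct a test $f$ that satisfies the hypothesis of Lemma 6.2 whenever (1) holds.

Let $\omega$ consist of $V$, a fair coin, a uniform pair $(S^+,S^-)$, and a uniform trade on the variables $V$ at those positions.

- On heads, put $H=G$ and $S=\emptyset$. Then $H$ is a random hypergraph.
- On tails, put $S=S^+\cup S^-$, and form $H$ by overwriting the triples of $G$ at positions $S$ with the trade. Then $H$ is a planted hypergraph.

Fix $(G,\omega)$. For $0\le j\le d$, define $X^{(j)}$ like $X_H$, except that in layers $1,\dots,j$ the coordinates outside $S$ are replaced by independent fair bits. Thus $X^{(0)}=X_H$.

*The last hybrid.* Under $X^{(d)}$, the coordinates outside $S$ are uniform on $\mathbb T$ and independent of everything else. On heads, $X^{(d)}$ is therefore uniform.

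On tails, we claim that $X^{(d)}$ has a hidden $2k$-relation, with $\mathbf v=\mathbf 1_{S^+}-\mathbf 1_{S^-}$ and any $i\in S^+$. Let $K=2^{-d}\mathbb Z/\mathbb Z$. The vector $\boldsymbol\xi=\sum_j2^{-j}\mathbf s_j$ is uniform on $K^{3\ell}$.

Each variable of the trade lies in exactly two of its triples, so it is an edge of a connected multigraph on $S$. Take a spanning tree rooted at $i$. Working up from the leaves, we can give each triple in $S\setminus\{i\}$ any value in $K$ by setting the variable that joins it to its parent. So the homomorphism $\boldsymbol\xi\mapsto(\mathbf M_H\boldsymbol\xi)_{S\setminus\{i\}}$ is onto, and its value is uniform. The noise terms lie in $K$ and preserve uniformity. Adding $2^{-d}\mathbf u$ then makes these coordinates uniform on $\mathbb T$. This is part 1 of Definition 2.2.

For part 2, note that with probability $1-o(1)$ every $\bar{\mathbf z}_j$ vanishes on $S$. In that event, since $\mathbf v^\top\mathbf M_H=\mathbf 0$, the value $\langle\mathbf v,\mathbf a\rangle$ is within $k2^{-d}\le0.01$ of an integer. This proves the claim.

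*Adjacent hybrids.* Given $(\mathbf b,\mathbf s_V)$ and $j\ge1$, form layer $j$ as follows. Outside $S$, use the bits of $\mathbf b$. On $S$, compute the layer from $\mathbf s_V$ and fresh noise. Generate the other layers and $\mathbf u$ as in $X^{(j)}$. If $\mathbf b$ is uniform, the result has law $X^{(j)}$.

Now suppose that $\mathbf b=\mathbf M_G\mathbf s+\bar{\mathbf z}\bmod2$. Outside $S$, the bits of $\mathbf b$ differ from a true layer by even integers. This changes each coordinate of $\mathbf a$ by an element of $2^{-(j-1)}\mathbb Z/\mathbb Z$. In each such coordinate, layers $1,\dots,j-1$ contribute an independent uniform element of that group, so the change does not affect the law. The result therefore has law $X^{(j-1)}$.

*The test.* We can pass from $m$ samples of $X^{(0)}$ to $m$ samples of $X^{(d)}$ in $md$ steps, each changing one layer of one sample. The test $f$ picks a uniform step, embeds its input there, generates the other samples itself, and runs $\mathcal D$. By telescoping,
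$$md\,\Delta(G,\omega)=p(H)-\Pr[\mathcal D\text{ accepts }X^{(d)}].$$
The last probability is at most $n^{-3}$ on heads and at least $1-n^{-3}$ on tails.

If the first inequality in (1) holds, then on heads $p(H)\ge1/20$ with probability at least $1/5$. If the second holds, then on tails $p(H)\le19/20$ with probability at least $1/5$. In either case, $|\Delta|\ge1/(40md)$ with probability at least $1/10$. Lemma 6.2 now supplies the second algorithm. ∎

Under Assumption B, Proposition 2.3 follows at once. For Assumption C we need one more lemma, proved in Appendix B.

**Lemma 6.3.** *Let $r\ge1$ be a constant integer, $k=6r$ and $n=\lfloor\ell^{3/2}/\sqrt r\rfloor$. For large $\ell$, the total variation distance between planted and random hypergraphs is less than $1/2$.*

At these parameters, the first conclusion of Theorem 6.1 is impossible. A solver for $\mathrm{HR}(n,12r)$ running in time $T$ therefore gives advantage $1/100$ for noisy 3XOR in time $T^{O(1)}$. Under Assumption C, this forces $T\ge n^{\Omega(r)}$. The proof of Proposition 2.3 is complete.

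## Appendix A: Amplifying the Advantage and Removing the Hint

We use one published result.

**Fact A.1 ([GW95]).** *Given a system of equations over $\mathbb F_2$ with two variables each, one can find in polynomial time, with high probability, an assignment that satisfies at least $0.87$ times the maximum satisfiable number.*

Let $C\subseteq\mathbb F_2^n$ be a subspace given by generators, and let $\mathbf w\in\mathbb F_2^n$. The *gap* of a randomized test $g$ at $(C,\mathbf w)$ is
$$\big|\mathbf E\,g(\mathbf c+\bar{\mathbf z})-\mathbf E\,g(\mathbf c+\mathbf w+\bar{\mathbf z})\big|,\qquad\mathbf c\text{ uniform in }C .$$
A *predictor with error $\delta$* for $(C,\mathbf w)$ is a randomized algorithm with two properties:

- For all $\mathbf c\in C$ and $\beta\in\{0,1\}$, on input $\mathbf c+\beta\mathbf w+\mathbf z$ with $\mathbf z\sim\mathrm{Ber}(\eta)^n$, it outputs $\beta$ with probability at least $1-\delta$.
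- On a uniform input, it outputs a fair bit.

The gap is measured at the higher noise $\bar{\mathbf z}$, while the predictor faces the lower noise $\mathbf z$.

**Lemma A.2.** *Let $\alpha\in(0,1/2)$ satisfy $2\ln(1/\alpha)\le J$. There is a procedure that, given $g$, $C$ and $\mathbf w$, either fails or outputs a predictor. Except with probability $2^{-n}$, the following both hold:*

1. *Any predictor it outputs has error at most $44\ln(1/\alpha)/J$.*
2. *It outputs a predictor if the gap is at least $\alpha$.*

*The procedure and the predictor use $\mathrm{poly}(n,J,1/\alpha)$ steps and calls to $g$.*

*Proof.* Let $\rho=4\ln(1/\alpha)/J$, and define
$$F(\mathbf p)=\mathbf E_{\mathbf c\in C}\big[g(\mathbf p+\mathbf c)-g(\mathbf p+\mathbf c+\mathbf w)\big].$$
Write $\bar{\mathbf z}=\mathbf z_1+\dots+\mathbf z_J$, and put
$$\mathbf p_j=\mathbf z_1+\dots+\mathbf z_j,\qquad F_j(\mathbf p)=\mathbf E\,F(\mathbf p+\mathbf z_{j+1}+\dots+\mathbf z_J).$$
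Each $F_j$ takes values in $[-1,1]$ and can be estimated by sampling. It also satisfies
$$F_j(\mathbf p+\mathbf c+\beta\mathbf w)=(-1)^\beta F_j(\mathbf p)\qquad\text{for }\mathbf c\in C.\tag{2}$$

Suppose that the gap is at least $\alpha$. The sequence $F_j(\mathbf p_j)$ is a martingale. Its second moments $\mu_j$ are nondecreasing, with $\mu_0\ge\alpha^2$ and $\mu_J\le1$. So some $j<J$ satisfies
$$\mu_{j+1}\le\alpha^{-2/J}\mu_j\le(1+\rho)\mu_j .$$
For this $j$, let $\Sigma(\mathbf p)=\mathrm{Var}_{\mathbf z}F_{j+1}(\mathbf p+\mathbf z)$. Then $\mathbf E\,\Sigma(\mathbf p_j)=\mu_{j+1}-\mu_j\le\rho\mu_j$.

Call $\mathbf p$ *good* if $|F_j(\mathbf p)|\ge\alpha/2$ and $\Sigma(\mathbf p)\le2\rho F_j(\mathbf p)^2$. The points that are not good contribute at most $\alpha^2/4+\mu_j/2\le3\mu_j/4$ to $\mu_j$. Since $|F_j|\le1$, the point $\mathbf p_j$ is good with probability at least $\alpha^2/4$.

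Let $\mathbf p$ be good. By Chebyshev's inequality, except with probability $8\rho$, the value $F_{j+1}(\mathbf p+\mathbf z)$ has the sign of $F_j(\mathbf p)$ and has magnitude at least $\alpha/4$.

For a triple $(j,\mathbf p,\varsigma)$ with $\varsigma=\pm1$, define an algorithm $\pi$ as follows. On input $\mathbf b$, estimate $F_{j+1}(\mathbf p+\mathbf b)$ to within $\alpha/8$, with failure probability at most $\rho$. Output $0$ if the estimate has sign $\varsigma$, and $1$ otherwise. By (2), for the right $j$, a good $\mathbf p$ and $\varsigma=\mathrm{sign}\,F_j(\mathbf p)$, this recovers $\beta$ except with probability $9\rho$.

Now replace $\pi(\mathbf b)$ by $\pi(\mathbf b+\mathbf c'+\beta'\mathbf w)\oplus\beta'$, where $\mathbf c'\in C$ and $\beta'\in\{0,1\}$ are uniform. The output on a uniform input is then a fair bit. The error is now the same for all $(\mathbf c,\beta)$, so it can be estimated by simulation.

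The procedure tries every $j$, both signs, and $O(n/\alpha^2)$ samples of $\mathbf p_j$. It estimates the error of each candidate to within $\rho$. It outputs any candidate whose estimate is at most $10\rho$, and such a candidate has true error at most $11\rho$. ∎

*Proof of Lemma 6.2.* Fix $G$ and write $\mathbf M=\mathbf M_G$. For a set $W$ of variables, let $C_W=\{\mathbf M\mathbf s:\mathbf s_W=\mathbf 0\}$. Define the test
$$g_\omega(\mathbf b)=f(G,\omega,\mathbf b+\mathbf M\mathbf s',\mathbf s'_V),\qquad\mathbf s'\text{ uniform}.$$
It distinguishes a uniform element of $C_V$ plus $\bar{\mathbf z}$ from a uniform vector, with advantage $\Delta(G,\omega)$.

Write $V=(u_1,\dots,u_{3k})$. We pass from $C_V$ to $\mathbb F_2^n$ by adding one generator at a time, in steps of the following kinds.

- *Kind $j$, for $j=3k,\dots,1$.* Here $C=C_{\{u_1,\dots,u_j\}}$, and $\mathbf w$ is column $u_j$ of $\mathbf M$.
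- *Kind $0$, once for each $i\in[n]$.* Here $C=C_\emptyset+\mathrm{span}(\mathbf e_1,\dots,\mathbf e_{i-1})$, and $\mathbf w=\mathbf e_i$.

If $|\Delta|\ge\alpha$, then $g_\omega$ has gap at least $\alpha'=\alpha/(n+3k)$ at some step. We apply Lemma A.2 with parameter $\alpha'$. Since $\ln(1/\alpha')=O(\ln n)$, the resulting predictors have error $o(1)$. We invoke the lemma only polynomially many times, so we may ignore its failure probability.

For at least a $1/20$ fraction of hypergraphs $G$, we have $\Pr_\omega[|\Delta|\ge\alpha]\ge1/20$. For each such $G$, there is a kind of step at which the gap is at least $\alpha'$ with probability at least $\kappa=1/(20(3k+1))$ over $\omega$. Our algorithm searches for a test of every kind, using only $G$. It applies the first test it finds to $\mathbf b$, and it rejects if it finds none.

*Kind $0$.* Sample $\lceil\ln^2n\rceil$ values of $\omega$, and apply Lemma A.2 to every step of kind $0$. If this kind has probability at least $\kappa$, we find a predictor with probability $1-o(1)$.

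The test accepts when the predictor outputs $0$. Since $C_\emptyset\subseteq C$, it accepts with probability $1-o(1)$ under the alternative hypothesis. Under the null hypothesis it accepts with probability $1/2$.

*Kind $j\ge1$.* Sample $\lceil\ln^2n\rceil$ prefixes $W=(u_1,\dots,u_{j-1})$. For each prefix and each possible next variable $u$, sample $\lceil\ln^2n\rceil$ completions to $\omega$, and apply Lemma A.2 to the step of kind $j$. Let $R$ be the set of $u$ for which a predictor is found. It lies inside one part. The search succeeds if $|R|\ge\kappa\ell/5$ for some prefix.

Suppose that this kind has probability at least $\kappa$. By averaging, at least a $\kappa/2$ fraction of prefixes give conditional probability at least $\kappa/2$. For each such prefix, at least $\kappa(\ell-k)/4$ variables $u$ give conditional probability at least $\kappa/4$. So the search succeeds with probability $1-o(1)$.

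Let $E$ be the set of equations that contain a variable of $R$. The test does the following for each of the at most $2^{3k}$ guesses of $\mathbf s_W$.

1. Subtract the contribution of the guess from $\mathbf b$.
2. Run the predictors on the result to obtain a value for every variable in $R$.
3. Substitute these values into the original equations in $E$, and apply Fact A.1 to the resulting two-variable system.
4. Accept if the combined assignment satisfies at least $3/4$ of $E$.

Consider the alternative hypothesis and the correct guess. The input to the predictor for $u$ has the form $\mathbf c+s_u\mathbf w+\mathbf z$ with $\mathbf c\in C_{W\cup\{u\}}$. So each prediction is wrong with probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ at most $1\%$ of the equations in $E$ are noisy or contain a wrong prediction. In that event, Fact A.1 satisfies at least a $0.87\cdot0.99>3/4$ fraction of $E$.

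Now consider the null hypothesis. With probability $1-o(1)$, every variable lies in at least $n/(2\ell)$ triples, so $|E|\ge\kappa n/10$. The set $E$ is independent of $\mathbf b$. By Hoeffding's inequality and a union bound, the probability that some assignment satisfies $3/4$ of $E$ is at most $2^{3\ell}e^{-\kappa n/80}=o(1)$.

In summary, outside an event of probability $o(1)$, any test we find has advantage at least $1/2-o(1)$. We find one with probability at least $1/20-o(1)$. The overall advantage is at least $1/40-o(1)>1/100$. ∎

## Appendix B: Trades Are Statistically Hidden at the Threshold

*Proof of Lemma 6.3.* Let $Z$ be the number of ordered pairs $(S^+,S^-)$ that are trades of order $k$ in a random hypergraph. The likelihood ratio of the planted distribution is $Z/\mathbf EZ$. The total variation distance is therefore at most $\frac12\sqrt{\mathrm{Var}\,Z}/\mathbf EZ$.

*First moment.* Fix a pair $(S^+,S^-)$. The first two conditions of Definition 2.1 hold with probability $(1+o(1))(k!/\ell^k)^3$. Given these conditions, the three parts induce three independent uniform matchings between $S^+$ and $S^-$.

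If the union of the matchings is disconnected, then all three map some $i$-set onto the same $i$-set, for some $1\le i\le k/2$. This has probability at most
$$\sum_{i=1}^{\lfloor k/2\rfloor}\binom ki^2\binom ki^{-3}\le\frac1k+\frac1{k-1}<\frac12 .$$
There are $(1+o(1))n^{2k}/k!^2$ pairs, and $k!\ge(k/e)^k$. So for large $\ell$,
$$\mathbf EZ\ge(1-o(1))\,\tfrac12\,k!\,r^{-k}\ge2^{k-1}.$$

*Second moment.* Consider two trades that share $j$ positions.

If $j=0$, the two events are independent. These pairs contribute at most $(\mathbf EZ)^2$.

If $j=2k$, the two trades agree up to swapping $S^+$ and $S^-$, because a connected bipartite graph has a unique bipartition. These pairs contribute $2\,\mathbf EZ$.

Suppose that $0<j<2k$. Every variable occurs in at most two of the shared triples. By connectivity, some variable occurs in exactly one of them. The shared triples therefore cover at least $(3j+1)/2$ variables. So the $4k-j$ triples of the two trades cover at most $6k-(3j+1)/2$ variables. Since $n\le\ell^{3/2}$, the expected number of such configurations is at most
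$$O_k(1)\cdot n^{4k-j}\cdot\ell^{\,6k-(3j+1)/2}\cdot\ell^{-3(4k-j)}=O_k(\ell^{-1/2}).$$

It follows that $\mathrm{Var}\,Z\le2\,\mathbf EZ+o(1)$. The total variation distance is at most $\frac12\sqrt{2^{2-k}+o(1)}$, which is less than $1/2$. ∎
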